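\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{ex}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\C}{\mathcal C}
\newcommand{\Q}{\mathcal Q}
\newcommand{\T}{{\rm T}}
\newcommand{\hd}{\dim_{\rm H}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title{Sharp Thresholds for the Generic Stability of Split Equality and Split Feasibility Problems with Nonconvex Constraint Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how regular the constraint sets of a nonhomogeneous split equality or split feasibility problem must be in order that, for almost all data, the solution map is Lipschitz-like at every solution. The sets need not be convex, smooth, or semialgebraic. The answer is governed by an explicit index $\rho$, computed from the dimensions and from one-sided H\"older exponents of the two sets. If $\rho<1$, the unstable data have Hausdorff codimension at least $1-\rho$, and this bound is attained. If $\rho>1$, there are normally regular sets for which all data outside an algebraic hypersurface are unstable. For the split feasibility problem with two sets in $\R^n$, $n\ge3$, the critical common exponent is $(n-2)/n$. It rises to $(n-2)/(n-1)$ for the nonzero solutions of the homogeneous problem. Our construction also shows that the exponent in the probabilistic Morse--Sard theorem of Bagnara, Boutros, De Lellis and Mayboroda cannot be lowered in any dimension, a point which they left open.
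\end{abstract}

\noindent\textbf{Keywords:} Split equality problem, split feasibility problem, Lipschitz-likeness, generic stability, subsmooth set, Morse--Sard theorem, Hausdorff dimension.

\medskip
\noindent\textbf{2020 Mathematics Subject Classification:} 49J53, 49K40, 90C31, 28A78, 58K05.

\section{Introduction}

The \textit{split feasibility problem} (SFP) of Censor and Elfving~\cite{CE} asks for a point $x\in\C$ with $Ax\in\Q$. The \textit{split equality problem} of Moudafi~\cite{Moudafi} asks for $x\in\C$ and $y\in\Q$ with $Ax=By$. Both are models for inverse problems, and some of their applications require nonconvex sets~\cite{Chen}.

The stability theory of these problems was initiated by Huong, Xu and Yen~\cite{HXY1}; see also Uderzo~\cite{Uderzo}. In~\cite{HXY2}, they treated the nonhomogeneous problems
\begin{align}
&\text{find }(x,y)\in\C\times\Q\ \text{ with }\ Ax-By=c,\tag{NSEP}\\
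&\text{find }x\in\C\ \text{ with }\ Ax+b\in\Q,\tag{NSFP}
\end{align}
where $\C\subset\R^n$ and $\Q\subset\R^m$ are normally regular, and both the matrices and the vector are perturbed. They characterized the Lipschitz-likeness of the solution map by a condition on the normal cones at the solution. As the solutions are not known in advance, one would like to be sure that this condition holds at \textit{all} of them, unless the data are exceptional. Let us call the data \textit{unstable} if the solution map fails to be Lipschitz-like at some solution. The problem is \textit{generically stable} if the unstable data form a Lebesgue null set.

Generic stability holds for semialgebraic sets, by the nonsmooth Sard theorem of Ioffe~\cite{Ioffe}; see also~\cite{DIL}. The analogous statement for rigid motions is known for sets of positive reach~\cite{Federer} and for suitable sublevel sets of differences of convex functions~\cite{FPR}. On the other hand, Whitney's examples~\cite{Whitney} show that, when the matrix is frozen, a $C^{n-2}$ hypersurface in $\R^n$, $n\ge3$, can produce an interval of unstable right-hand sides. Buczolich~\cite{Buczolich} found a $C^1$ function of two variables whose tangent planes fill an open set. The closest positive result is due to Bagnara, Boutros, De Lellis and Mayboroda~\cite[Theorem~1.5]{BBDM}. They proved that a nondegenerate random $C^{1,\alpha}$ map from the torus $\mathbb T^n$ to $\R^{n-j}$ almost surely has the Morse--Sard property if $\alpha>j/(j+2)$. They left open whether this exponent is sharp for any $n$ and $j$.

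The aim of this paper is to locate the boundary of generic stability. We use the scale of $\alpha$-subsmooth sets, $0<\alpha\le1$. These sets are normally regular and may have corners and cusps; the case $\alpha=1$ is prox-regularity. For all dimensions and all pairs of exponents, we find the largest possible Hausdorff dimension of the set of unstable data. Beyond a critical curve in the plane of exponents, almost all data can be \textit{unstable}. To describe a special case, put $d=n-1$ if $m\le n$ and $d=n$ if $m>n$. If $d\ge2$ and both sets are $\alpha$-subsmooth, the outcome is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
 & always generically stable & counterexamples exist\\ \hline
(NSFP) & $\alpha>(d-1)/(d+1)$ & $\alpha<(d-1)/(d+1)$\\
(SFP), nonzero solutions & $\alpha>(d-1)/d$ & $\alpha<(d-1)/d$
\end{tabular}
\end{center}
Thus the right-hand-side perturbation considered in~\cite{HXY2} strictly lowers the threshold. Normal regularity alone guarantees generic stability of (NSFP) exactly when $d\le1$. We also show that the exponent of~\cite{BBDM} cannot be lowered for any $n$ and $j$. Whether the unstable data form a null set at the critical exponents themselves is not decided here.

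Our upper bounds follow the covering scheme common to Sard-type theorems, including that of~\cite{BBDM}. To apply it to two nonsmooth sets, we count normals by means of Minty's change of variables~\cite{Minty}, and we work with two length scales. Our counterexamples use sums of Cantor sets of critical values, an idea found in~\cite{Grinberg,Ferrera}. The new point is that such sets can be produced for all slopes simultaneously, at the optimal cost in smoothness.

Section~\ref{sec2} collects definitions and known tools. Section~\ref{sec3} treats (NSEP). Section~\ref{sec4} treats (NSFP) and compares it with (SFP). Section~\ref{sec5} contains two examples, the second of which settles the question from~\cite{BBDM}. Concluding remarks are given in Section~\ref{sec6}.

Vectors carry the Euclidean norm and matrices the Frobenius norm. We write $\B(x,r)$ for an open ball, $P_T$ for the orthogonal projection onto a subspace $T$, and $\hd$ for Hausdorff dimension. A function is of class $C^{1,\alpha}$ if its derivative is locally $\alpha$-H\"older. The notation $X\lesssim Y$ means that $X\le KY$, with a constant $K$ independent of the scale under consideration.

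\section{Preliminaries}\label{sec2}

We use the terminology of~\cite{Mor}. Let $\Omega\subset\R^n$ be closed and $x\in\Omega$. A vector $u$ is a \textit{regular normal} to $\Omega$ at $x$ if $\la u,x'-x\ra\le o(\|x'-x\|)$ for $x'\in\Omega$. The \textit{limiting normal cone} $N(x;\Omega)$ consists of all limits of regular normals at points of $\Omega$ tending to $x$. The map $N(\cdot\,;\Omega)$ has closed graph. We call $\Omega$ \textit{normally regular} if, at each of its points, every limiting normal is regular.

The following property is a H\"older version of the subsmoothness of~\cite{ADT}. Its counterpart for functions is studied in~\cite{DM}.

\begin{definition}
Let $0<\alpha\le1$. A closed set $\Omega\subset\R^n$ is \textit{$\alpha$-subsmooth} if for every $R>0$ there is $\kappa\ge1$ such that
\begin{equation}\label{subsmooth}
\la u,x'-x\ra\le\kappa\|u\|\,\|x'-x\|^{1+\alpha}
\end{equation}
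whenever $x,x'\in\Omega$, $\|x\|,\|x'\|\le R$, and $u\in N(x;\Omega)$.
\end{definition}

Clearly, an $\alpha$-subsmooth set is normally regular.

\begin{ex}
Closed convex sets and, more generally, closed prox-regular sets are $1$-subsmooth. This covers the exterior of a parabola and the annulus used in~\cite[Section~5]{HXY2}. By Taylor's formula, the graph and the epigraph of a $C^{1,\alpha}$ function on $\R^{n-1}$ are $\alpha$-subsmooth.
\end{ex}

A set-valued map $S$ is \textit{Lipschitz-like} at a point $(\bar w,\bar\xi)$ of its graph if there is $\ell\ge0$ such that ${\rm dist}(\xi,S(w))\le\ell\|w-w'\|$ for all $w,w'$ near $\bar w$ and all $\xi\in S(w')$ near $\bar\xi$. The infimum of such $\ell$ is the \textit{Lipschitz modulus}. The next statement is the Mordukhovich criterion, combined with the formula for normals to an inverse image under a submersion. It requires no normal regularity.

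\begin{theorem}[{See~\cite[Theorems~1.17 and~4.10]{Mor}}]\label{criterion}
Let $S(w)=\{\xi: g(w,\xi)\in\Theta\}$, where $g$ is a $C^1$ map between Euclidean spaces and $\Theta$ is closed. Suppose that $\bar\xi\in S(\bar w)$ and that $\nabla g(\bar w,\bar\xi)$ is surjective. Then $S$ is Lipschitz-like at $(\bar w,\bar\xi)$ if and only if no nonzero $\zeta\in N(g(\bar w,\bar\xi);\Theta)$ satisfies $\nabla_\xi g(\bar w,\bar\xi)^\T\zeta=0$. The modulus equals
$$\sup\big\{\|\nabla_wg(\bar w,\bar\xi)^\T\zeta\|\,:\,\zeta\in N(g(\bar w,\bar\xi);\Theta),\ \|\nabla_\xi g(\bar w,\bar\xi)^\T\zeta\|\le1\big\}.$$
\end{theorem}

We also need three standard facts on Hausdorff dimension; see~\cite[Chapters~7 and~8]{Mattila}. Here $U\subset\R^p$ is nonempty and open.
\begin{itemize}
\item[(H1)] If $E$ carries a probability measure giving mass $O(r^t)$ to balls of radius $r$, then $\hd E\ge t$.
\item[(H2)] If the sections of $E\subset\R^p\times\R^q$ over all points of $U$ are nonempty and have dimension at least $t$, then $\hd E\ge p+t$.
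\item[(H3)] If $E\ne\emptyset$, then $\hd(U\times E)=p+\hd E$.
\end{itemize}

\section{Nonhomogeneous Split Equality Problems}\label{sec3}

Let $\C\subset\R^n$ and $\Q\subset\R^m$ be closed. The data $(A,B,c)$ of (NSEP) range over the space $\R^{l\times n}\times\R^{l\times m}\times\R^l$, of dimension $D=l(n+m+1)$. The solution map is
$$\Phi(A,B,c)=\{(x,y)\in\C\times\Q: Ax-By=c\}.$$
Denote by $\Sigma$ the set of unstable data. Apply Theorem~\ref{criterion} with $g=(x,y,Ax-By-c)$ and $\Theta=\C\times\Q\times\{0\}$. It shows that $(A,B,c)\in\Sigma$ if and only if there are $(x,y)\in\Phi(A,B,c)$ and $z\ne0$ with
\begin{equation}\label{badE}
-A^\T z\in N(x;\C),\qquad B^\T z\in N(y;\Q).
\end{equation}
This is the failure of the regularity condition in~\cite[Theorem~3.1]{HXY2}.

We assume that there are more unknowns than equations, that is, $k:=n+m-l\ge1$. Call a pair of integers $(i,j)$ \textit{admissible} if $0\le i\le n-1$, $0\le j\le m-1$, and
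$$i+j=k-1\qquad\text{or}\qquad(i,j)\in\{(k,0),(0,k)\}.$$
Such pairs exist, because $0\le k-1\le n+m-2$. For $\alpha,\beta\in(0,1]$, define
\begin{equation}\label{rho}
\gamma(\alpha)=\frac{1-\alpha}{1+\alpha},\qquad
\rho=\max\big\{i\gamma(\alpha)+j\gamma(\beta):(i,j)\text{ is admissible}\big\}.
\end{equation}

The main result of the paper is the following.

\begin{theorem}\label{mainE}
Let $\alpha,\beta\in(0,1]$, and let $\rho$ be given by~\eqref{rho}.
\begin{itemize}
\item[\rm(a)] If $\C$ is $\alpha$-subsmooth and $\Q$ is $\beta$-subsmooth, then $\hd\Sigma\le D-1+\rho$. If moreover $\rho<1$, then $\Sigma$ is a null set of the first category, so {\rm(NSEP)} is generically stable.
\item[\rm(b)] If $\rho\le1$, there are an $\alpha$-subsmooth $\C$ and a $\beta$-subsmooth $\Q$ with $\hd\Sigma=D-1+\rho$.
\item[\rm(c)] If $\rho>1$, there are an $\alpha$-subsmooth $\C$, a $\beta$-subsmooth $\Q$, and a nonzero polynomial $\pi$ such that every $(A,B,c)$ with $\pi(A,B)\ne0$ is unstable.
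\end{itemize}
In {\rm(b)} and {\rm(c)}, each of the two sets is the whole space or the graph of a function of class $C^{1,\alpha}$ (resp., $C^{1,\beta}$).
\end{theorem}

The proof needs five lemmas. The first two lead to (a), and the other three to (b) and (c). We begin by showing that the normals to a subsmooth set can be covered as economically as those to a $C^{1,\alpha}$ hypersurface.

\begin{lemma}\label{net}
Let $\Omega\subset\R^n$ be $\alpha$-subsmooth, let $R\ge1$, and put
$$\mathcal N=\{(x,u):x\in\Omega,\ \|x\|\le R,\ u\in N(x;\Omega),\ \|u\|=1\}.$$
For every $r\in(0,1]$ there is a family of $O(r^{1-n})$ points of $\mathcal N$ such that each $(x,u)\in\mathcal N$ satisfies, for some member $(x_0,u_0)$ of the family,
\begin{equation}\label{neteq}
\|x-x_0\|\le r,\qquad\|u-u_0\|\lesssim r^\alpha,\qquad|\la u_0,x-x_0\ra|\lesssim r^{1+\alpha}.
\end{equation}
\end{lemma}

\begin{proof}
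For $(x,u),(x',u')\in\mathcal N$, write $\Delta x=x'-x$ and $\Delta u=u'-u$. Using~\eqref{subsmooth} at both points, we get
\begin{equation}\label{hypo}
\la\Delta u,\Delta x\ra\ge-2\kappa\|\Delta x\|^{1+\alpha},\qquad
|\la u,\Delta x\ra|\le\kappa\|\Delta x\|^{1+\alpha}+\|\Delta u\|\|\Delta x\|.
\end{equation}
Split $\mathcal N$, independently of $r$, into finitely many pieces such that on each piece $\kappa\|\Delta x\|^\alpha\le1/6$ and $\|u-e\|\le1/6$ for a fixed unit vector $e$. It suffices to treat one piece. There,~\eqref{subsmooth} gives $|\la e,\Delta x\ra|\le\|\Delta x\|/3$. Since $u+u'$ is orthogonal to $\Delta u$, we also have
$$|\la e,\Delta u\ra|=\big|\la e-\tfrac12(u+u'),\Delta u\ra\big|\le\|\Delta u\|/6.$$

Put $\tau=r^{1-\alpha}/(8\kappa)$, and equip the piece with the metric $\delta=(\|\Delta x\|^2+\tau^2\|\Delta u\|^2)^{1/2}$. If $\delta\ge r$, then
$$\|\Delta x+\tau\Delta u\|^2\ge\delta^2-4\tau\kappa\delta^{1+\alpha}\ge\delta^2/2,\qquad|\la e,\Delta x+\tau\Delta u\ra|\le\delta/2.$$
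Hence $(x,u)\mapsto P_{e^\perp}(x+\tau u)$ maps points at distance at least $r$ to points at distance at least $r/2$. Its values lie in a ball of radius $R+1$ in $e^\perp$. So an $r$-separated subset of the piece has $O(r^{1-n})$ elements. A maximal such subset yields the first two estimates in~\eqref{neteq}, because $r/\tau=8\kappa r^\alpha$. The third then follows from~\eqref{hypo}.
\end{proof}

Next, we estimate the volume of the nearly unstable data. For $R\ge1$ and $h\in(0,1]$, let $E(R,h)$ be the set of all $(A,B,c)$ with $\|A\|,\|B\|\le R$ for which there are $x\in\C$ and $y\in\Q$ of norm at most $R$, normals $u\in N(x;\C)$ and $v\in N(y;\Q)$, and a unit vector $z$ such that
$$\|Ax-By-c\|\le h,\qquad\|A^\T z+u\|\le\sqrt h,\qquad\|B^\T z-v\|\le\sqrt h.$$

\begin{lemma}\label{volume}
If $\C$ is $\alpha$-subsmooth and $\Q$ is $\beta$-subsmooth, then, for fixed $R$, the set $E(R,h)$ has measure $O(h^{1-\rho})$.
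\end{lemma}

\begin{proof}
By a \textit{plate} we mean a pair $(x_0,T)$ of a point and a linear subspace, together with a radius $r$. Its dimension is $\dim T$. It \textit{captures} $(x,u)$ if
\begin{equation}\label{capture}
\|x-x_0\|\le r,\qquad{\rm dist}(x-x_0,T)\lesssim h,\qquad\|P_Tu\|\lesssim(h/r)\|u\|.
\end{equation}
The pairs $(x,u)$ in the definition of $E(R,h)$ are captured by two families of plates. Each family has $O(r_1^{-d_1})$ members of dimension $d_1$ and radius $r_1$, and $h/r_1^2=h^{-\gamma_1}$, where
$$(d_1,r_1,\gamma_1)=\begin{cases}\big(n-1,\ h^{1/(1+\alpha)},\ \gamma(\alpha)\big)&\text{for the pairs with }u\ne0,\\ \big(n,\ \sqrt h,\ 0\big)&\text{for the pairs with }u=0.\end{cases}$$
The first family comes from Lemma~\ref{net}, with $T=u_0^\perp$. The second comes from a covering by balls, with $T=\R^n$. There are two analogous families for $(y,v)$, with parameters $(d_2,r_2,\gamma_2)$.

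Fix one family for each set, and put $\theta_\nu=h/r_\nu$ for $\nu=1,2$. Note that $h\le r_\nu\le\sqrt h\le\theta_\nu\le1$. The roles of the two sets are symmetric, so we may assume that $r_1\ge r_2$, that is, $\theta_1\le\theta_2$. Put $p=\min\{d_1,l-1\}$ and
$$i=d_1-p,\qquad j=d_2-(l-1-p).$$

Consider the data for which $(x,u)$ and $(y,v)$ are captured by two given plates $(x_0,T_1)$ and $(y_0,T_2)$. Since $\|u\|,\|v\|\le R+1$, they satisfy
\begin{gather}
\|P_{T_1}A^\T z\|\lesssim\theta_1\quad\text{and}\quad\|P_{T_2}B^\T z\|\lesssim\theta_2\quad\text{for some unit vector }z,\label{condAB}\\
c\in Ax_0-By_0+\{A\xi_1-B\xi_2+\xi:\ \xi_\nu\in T_\nu,\ \|\xi_\nu\|\le r_\nu,\ \|\xi\|\lesssim h\}.\label{condc}
\end{gather}

For a fixed unit vector $z$, the coordinates of $P_{T_1}A^\T z$ in an orthonormal basis of $T_1$ are $d_1$ orthonormal linear functionals of $A$, and similarly for $B$. In~\eqref{condAB} we may replace $z$ by a point of a $\theta_1$-net of the unit sphere, having $O(\theta_1^{1-l})$ elements. So the pairs $(A,B)$ with $\|A\|,\|B\|\le R$ satisfying~\eqref{condAB} form a set of measure $O(\theta_1^{d_1-l+1}\theta_2^{d_2})$. Using a $\theta_2$-net instead, we get the bound $O(\theta_2^{d_1+d_2-l+1})$. Take the first bound if $p=l-1$, and the second otherwise. In both cases it reads $O(\theta_1^i\theta_2^j)$.

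Now fix $(A,B)$ and $z$ satisfying~\eqref{condAB}. The set in~\eqref{condc} lies in a slab of width $O(h)$ with normal $z$, because $r_\nu\theta_\nu=h$. Its projection onto $z^\perp$ lies within distance $O(r_2)$ of a $p$-dimensional disc of radius $O(r_1)$. Hence its measure is $O(h\,r_1^pr_2^{l-1-p})$. By Fubini's theorem, the total contribution of all pairs of plates from the two families is
$$\lesssim r_1^{-d_1}r_2^{-d_2}\cdot\theta_1^i\theta_2^j\cdot h\,r_1^pr_2^{l-1-p}
=h\,(\theta_1/r_1)^i(\theta_2/r_2)^j=h^{1-i\gamma_1-j\gamma_2}.$$

It remains to check that $i\gamma_1+j\gamma_2\le\rho$. If $j<0$, then $i=0$ and this is clear. Otherwise $0\le i\le d_1$, $0\le j\le d_2$, and $i+j=d_1+d_2-l+1$. If both families correspond to nonzero normals, then $i+j=k-1$ and $(i,j)$ is admissible. If neither does, then $\gamma_1=\gamma_2=0$. If exactly one does, then $i+j=k$, so $i\gamma_1+j\gamma_2$ is at most $\min\{n-1,k\}\gamma(\alpha)$ or $\min\{m-1,k\}\gamma(\beta)$. The first number does not exceed $\rho$, since $(k,0)$ is admissible when $k\le n-1$, and $(n-1,k-n)$ is admissible when $k\ge n$. The second is treated in the same way.
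\end{proof}

We turn to the construction of unstable problems. For $f\in C^1(\R)$ and $X\subset\R$, let
$$V(f,p;X)=\{f(t)-pt:\ t\in X,\ f'(t)=p\},\qquad V(f,p)=V(f,p;\R).$$
These are the intercepts of the tangent lines of slope $p$. A compact set $X$ is \textit{porous} if there is $c_0>0$ such that, for all $t\in X$ and $r\in(0,1]$, the ball $\B(t,r)$ contains a point at distance at least $c_0r$ from $X$.

The next lemma is the key step. The digits of a point $t$ encode both a slope and an intercept, and the two interfere with each other only slightly.

\begin{lemma}\label{one}
Let $0<\alpha<1$, $H\ge2$, $\eta>0$, and let $S\subset\R$ be a nonempty set with at most $H^{\gamma(\alpha)}/4$ elements. There exist $\varepsilon>0$, a porous compact set $X\subset[0,1]$, and a function $\varphi\in C^{1,\alpha}(\R)$ supported in $[-1,2]$ with the following property. For every $p\in[-\varepsilon,\varepsilon]$ there are maps $e_j:S\to\R$, $j\ge1$, such that $|e_j(s)-s|\le\eta$ on $S$ and
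\begin{equation}\label{digits}
\sum_{j\ge1}H^{-j}e_j(s_j)\in V(\varphi,p;X)\qquad\text{for all }s_1,s_2,\ldots\in S.
\end{equation}
If this property is required only for $p=0$, then $S$ may have up to $H^{1/(1+\alpha)}/4$ elements.
\end{lemma}

\begin{proof}
Put $Z=H^{1/(1+\alpha)}$, $M=\lceil Z^\alpha\rceil$, and $\varepsilon=\eta/(ZM)$. Then $2\le M\le2Z^\alpha$, $ZM\ge H$, and $H^{\gamma(\alpha)}=Z^{1-\alpha}$. Let
$$P=\{\varepsilon(2i-M+1):i=0,\dots,M-1\}.$$
By expansion in base $M$, every $p\in[-\varepsilon,\varepsilon]$ has the form $\sum_{j\ge1}p_jM^{-j}$ with $p_j\in P$. For the last assertion of the lemma, take $P=\{0\}$ instead. In both cases the alphabet $P\times S$ has at most $Z/2$ letters. So there is an injective map $\tau$ from $P\times S$ to the even integers in $[0,Z-2]$.

To a word $w=((p_1,s_1),\dots,(p_j,s_j))$ we attach
$$t_w=\sum_{i=1}^j\tau(p_i,s_i)Z^{-i},\qquad I_w=[t_w,t_w+Z^{-j}]\subset[0,1].$$
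If $w'$ extends $w$, then $I_{w'}\subset I_w$. The intervals of two different words of length $j$ are at distance at least $Z^{-j}$. Hence $X=\bigcap_j\bigcup_{|w|=j}I_w$ is compact and porous.

Choose a smooth function $\chi$ equal to $1$ on $[0,1]$ and supported in $(-\frac12,\frac32)$. Define
$$\varphi=\sum_{j\ge1}\psi_j,\qquad
\psi_j(t)=\sum_{|w|=j}\chi\big(Z^j(t-t_w)\big)\big[p_jM^{-j}(t-t_w)+s_jH^{-j}\big],$$
where $(p_j,s_j)$ is the last letter of $w$. The summands of $\psi_j$ have disjoint supports. Since $M\ge Z^\alpha$ and $H=Z^{1+\alpha}$, we have
$$|\psi_j|\lesssim Z^{-(1+\alpha)j},\qquad|\psi_j'|\lesssim Z^{-\alpha j},\qquad|\psi_j''|\lesssim Z^{(1-\alpha)j}.$$
Thus $\varphi$ is $C^1$ and, because $0<\alpha<1$,
$$|\varphi'(t)-\varphi'(t')|\lesssim\sum_{j\ge1}\min\big\{Z^{-\alpha j},Z^{(1-\alpha)j}|t-t'|\big\}\lesssim|t-t'|^\alpha.$$

Fix $p$ and an expansion $p=\sum_jp_jM^{-j}$. Given $s_1,s_2,\ldots\in S$, let $w_j$ be the word formed by the first $j$ letters $(p_i,s_i)$, and let $t\in X$ be the common point of the intervals $I_{w_j}$. Then $\varphi'(t)=\sum_jp_jM^{-j}=p$ and
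$$\varphi(t)-pt=\sum_{j\ge1}\big(s_jH^{-j}-p_jM^{-j}t_{w_j}\big).$$
Insert the definition of $t_{w_j}$ and change the order of summation. The result is $\sum_jH^{-j}e_j(s_j)$, where
$$e_j(s)=s-\tau(p_j,s)\,H^jZ^{-j}\sum_{i\ge j}p_iM^{-i}.$$
The maps $e_j$ do not depend on the sequence $(s_i)$. Finally, $|\sum_{i\ge j}p_iM^{-i}|\le\varepsilon M^{1-j}$, so
$|e_j(s)-s|\le\varepsilon ZM\,(H/(ZM))^j\le\eta$.
\end{proof}

\begin{lemma}\label{sums}
Let $\alpha_1,\dots,\alpha_d\in(0,1)$ and $\sigma=\sum_\nu\gamma(\alpha_\nu)$. For every large integer $H$ there are $\varepsilon>0$, porous compact sets $X_\nu\subset[0,1]$, and functions $\varphi_\nu\in C^{1,\alpha_\nu}(\R)$ supported in $[-1,2]$ such that the sets
$$W_H(\mu,p)=\sum_{\nu=1}^d\mu_\nu V(\varphi_\nu,p_\nu;X_\nu),\qquad|\mu_\nu-1|\le\varepsilon,\quad|p_\nu|\le\varepsilon,$$
have the following properties.
\begin{itemize}
\item[\rm(i)] If $\sigma>1$, they contain $[-1,1]$.
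\item[\rm(ii)] If $\sigma\le1$, they are nonempty and have dimension at least $\sigma_H$, where $\sigma_H\to\sigma$ as $H\to\infty$.
\end{itemize}
If only $p_d=0$ is considered, then $\gamma(\alpha_d)$ may be replaced by $1/(1+\alpha_d)$ in the definition of $\sigma$.
\end{lemma}

\begin{proof}
Put $L_\nu=\lfloor H^{\gamma(\alpha_\nu)}/8\rfloor$, $L=L_1\cdots L_d$, and $\sigma_H=\log L/\log H$. Then $\sigma_H\to\sigma$. For a positive integer $q$, let $[q]$ be the arithmetic progression with $q$ terms and step $1$ which is symmetric about $0$. Set $S_\nu=L_1\cdots L_{\nu-1}[L_\nu]$. Addition maps $S_1\times\dots\times S_d$ bijectively onto $[L]$.

Apply Lemma~\ref{one} to each $S_\nu$ with $\eta=1/(16d)$. Let $\varepsilon\le1/(4L)$ be smaller than the $d$ numbers it provides. Multiply the inclusions~\eqref{digits} by $\mu_\nu$ and add them. We obtain maps $E_j:[L]\to\R$ with $|E_j(s)-s|\le2d\eta+\varepsilon L/2\le1/4$ such that
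\begin{equation}\label{moran}
\sum_{j\ge1}H^{-j}E_j(s_j)\in W_H(\mu,p)\qquad\text{for all }s_1,s_2,\ldots\in[L].
\end{equation}

(i) For large $H$ we have $L\ge2H$. Given $y_0\in[-1,1]$, choose successively $s_j\in[L]$ with $|Hy_{j-1}-s_j|\le1/2$, and put $y_j=Hy_{j-1}-E_j(s_j)$. Then $y_j\in[-1,1]$, so the process continues indefinitely, and $y_0$ equals the sum in~\eqref{moran}.

(ii) Here $L\le H/8$. If two sequences first differ at the index $j$, their sums in~\eqref{moran} differ by at least $H^{-j}\big(\frac12-\frac L{H-1}\big)\ge H^{-j}/4$. Choose the $s_j$ independently and uniformly. The distribution of the sum gives mass at most $L^{-j}$ to each interval of length less than $H^{-j}/4$. So (H1) applies with $t=\sigma_H$.

For the last assertion, take $L_d=\lfloor H^{1/(1+\alpha_d)}/8\rfloor$ and use the last assertion of Lemma~\ref{one}.
\end{proof}

The restrictions on $\mu$ and $p$ can be removed by placing rescaled copies of these functions along the line.

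\begin{lemma}\label{global}
Let $\alpha_1,\dots,\alpha_d\in(0,1]$ and $\sigma=\sum_\nu\gamma(\alpha_\nu)$. There are $f_\nu\in C^{1,\alpha_\nu}(\R)$ such that, for all $\lambda\in(\R\setminus\{0\})^d$ and $p\in\R^d$, the set
$$W(\lambda,p)=\sum_{\nu=1}^d\lambda_\nu V(f_\nu,p_\nu)$$
equals $\R$ if $\sigma>1$, and is nonempty with dimension at least $\sigma$ if $\sigma\le1$.
\end{lemma}

\begin{proof}
If $\alpha_\nu=1$, take $f_\nu(t)=t^2$. Then $V(f_\nu,p_\nu)$ is a single point, which merely translates $W(\lambda,p)$. An empty sum of sets is $\{0\}$. So we may assume that $d\ge1$ and that all $\alpha_\nu<1$.

Let $(H_q,\lambda^q)_{q\ge1}$ be a sequence in which every pair consisting of a large integer and a vector with nonzero rational coordinates occurs infinitely often. Let $\varphi_\nu^H$ be the functions from Lemma~\ref{sums}, and put
$$f_\nu(t)=\sum_{q\ge1}\frac{q^2}{\lambda^q_\nu}\,\varphi_\nu^{H_q}(t-4q).$$
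The supports of the summands are disjoint and form a locally finite family, so $f_\nu\in C^{1,\alpha_\nu}(\R)$. Looking at the $q$th summand, we find that
$$W(\lambda,p)\supset q^2W_{H_q}(\mu,p')-4q\la\lambda,p\ra,\qquad\text{where }\ \mu_\nu=\frac{\lambda_\nu}{\lambda_\nu^q},\quad p'_\nu=\frac{\lambda^q_\nu p_\nu}{q^2}.$$
Given $\lambda$, $p$ and $H$, let $q\to\infty$ through indices for which $H_q=H$ and $\lambda^q$ is a fixed vector sufficiently close to $\lambda$. Then Lemma~\ref{sums} eventually applies to $(\mu,p')$. If $\sigma>1$, the set $W(\lambda,p)$ contains the intervals $[-q^2,q^2]-4q\la\lambda,p\ra$, which exhaust $\R$. If $\sigma\le1$, its dimension is at least $\sigma_H$ for every large $H$.
\end{proof}

We can now prove the main theorem.

\begin{proof}[\textbf{Proof of Theorem~\ref{mainE}}]
(\textit{Upper bound}) Let $\Sigma_R$ consist of the data with $\|A\|,\|B\|\le R$ for which~\eqref{badE} holds with a unit vector $z$ at a solution satisfying $\|x\|,\|y\|\le R$. This set is compact, and $\Sigma=\bigcup_{R=1}^\infty\Sigma_R$. For $h\le1$, the $h/(2R+1)$-neighborhood of $\Sigma_R$ lies in $E(R+1,h)$. By Lemma~\ref{volume}, an $h$-separated subset of $\Sigma_R$ therefore has $O(h^{1-\rho-D})$ elements. Hence $\hd\Sigma_R\le D-1+\rho$. If $\rho<1$, each $\Sigma_R$ is null and, being closed, nowhere dense. This proves (a).

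(\textit{Sharpness}) Let $(i,j)$ be an admissible pair attaining the maximum in~\eqref{rho}. By symmetry, we may assume that $i+j=k-1$ or $(i,j)=(k,0)$. Apply Lemma~\ref{global} to $i$ copies of $\alpha$ and $j$ copies of $\beta$, so that $\sigma=\rho$. Call the resulting functions $f_1,\dots,f_i,g_1,\dots,g_j$. Define
$$\C=\Big\{x: x_n=\sum_{\nu\le i}f_\nu(x_\nu)\Big\},\qquad
\Q=\begin{cases}\big\{y: y_m=\sum_{\nu\le j}g_\nu(y_\nu)\big\}&\text{if }i+j=k-1,\\ \R^m&\text{if }(i,j)=(k,0).\end{cases}$$
In both cases, exactly $k+1$ coordinates of $(x,y)$ occur in these equations. We call the other $l-1$ coordinates \textit{free}.

Let $G$ be the $l\times(l-1)$ submatrix of $[A,-B]$ corresponding to the free coordinates. Define $z\in\R^l$ by $\la z,\xi\ra=\det[G,\xi]$ for all $\xi\in\R^l$. The vectors $u=-A^\T z$ and $v=B^\T z$ vanish in the free coordinates. Put $\pi(A,B)=u_nv_m$ in the first case, and $\pi(A,B)=u_n$ in the second. Up to sign, each factor is an $l\times l$ minor of $[A,-B]$, so $\pi$ is a nonzero polynomial.

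Suppose that $\pi(A,B)\ne0$. Then $z\ne0$ and the range of $G$ is $z^\perp$. For $x\in\C$, we have $u\in N(x;\C)$ if and only if $f_\nu'(x_\nu)=p_\nu:=-u_\nu/u_n$ for all $\nu\le i$. Moreover,
$$\la u,x\ra=u_n\sum_{\nu\le i}\big(f_\nu(x_\nu)-p_\nu x_\nu\big).$$
In the first case, the same holds for $v$ and $\Q$, with $q_\nu:=-v_\nu/v_m$. In the second case, $v=0$. Thus the values of $\la u,x\ra+\la v,y\ra=-\la z,Ax-By\ra$ at the points of $\C\times\Q$ satisfying~\eqref{badE} form the set
$$W=u_n\sum_{\nu\le i}V(f_\nu,p_\nu)+v_m\sum_{\nu\le j}V(g_\nu,q_\nu).$$
If $-\la z,c\ra\in W$, there is such a point with $Ax-By-c\in z^\perp$. By changing its free coordinates we can achieve $Ax-By=c$. This affects neither the constraints nor~\eqref{badE}. Hence $(A,B,c)\in\Sigma$.

If $\rho>1$, then $W=\R$ by Lemma~\ref{global}, which proves (c). If $\rho\le1$, then by Lemma~\ref{global} and (H3) the section of $\Sigma$ over $(A,B)$ is nonempty and has dimension at least $l-1+\rho$. By (H2), the part of $\Sigma$ lying over any nonempty open set of pairs $(A,B)$ has dimension at least $D-1+\rho$. Together with (a), this proves (b).
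\end{proof}

For prox-regular sets we have $\rho=0$, so the unstable data have codimension at least one in all dimensions. By (c), no other pair of exponents guarantees generic stability in all dimensions. The instability in (c) is not caused by solutions escaping to infinity: by Baire's theorem, some $\Sigma_R$ has interior points.

\begin{remark}
By~\eqref{badE}, assertion (a) remains valid if the graph of $N(\cdot\,;\C)$ is covered by the graphs of the normal cone maps of countably many $\alpha$-subsmooth sets, and likewise for $\Q$ and $\beta$. This includes locally finite unions of such sets, for instance sets of sparse vectors.
\end{remark}

\begin{remark}
Lemma~\ref{volume} also controls the modulus. Suppose that $\|A\|,\|B\|,\|x\|,\|y\|\le R$, and that the modulus of $\Phi$ at $((A,B,c),(x,y))$ exceeds a large number $t$. The formula in Theorem~\ref{criterion} gives $(A,B,c)\in E(R,(1+2R^2)/t^2)$. So, under the assumptions of (a), such data have measure $O(t^{-2(1-\rho)})$.
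\end{remark}

\section{Nonhomogeneous Split Feasibility Problems}\label{sec4}

The data $(A,b)$ of (NSFP) range over $\R^{m\times n}\times\R^m$, of dimension $D'=m(n+1)$. The solution map is $\Psi(A,b)=\{x\in\C:Ax+b\in\Q\}$. Denote by $\Sigma'$ the set of unstable data. By Theorem~\ref{criterion} with $g=(x,Ax+b)$, we have $(A,b)\in\Sigma'$ if and only if there are $x\in\Psi(A,b)$ and $z\ne0$ with
\begin{equation}\label{badF}
-A^\T z\in N(x;\C),\qquad z\in N(Ax+b;\Q).
\end{equation}
For $l=m$, the index~\eqref{rho} becomes
\begin{equation}\label{rhoF}
\rho=\begin{cases}\max\big\{(n-1)\gamma(\alpha),\ (n-m)\gamma(\alpha)+(m-1)\gamma(\beta)\big\}&\text{if }m\le n,\\[2pt]
\max\big\{(n-1)\gamma(\alpha),\ n\gamma(\beta)\big\}&\text{if }m>n.\end{cases}
\end{equation}

\begin{theorem}\label{mainF}
Let $\alpha,\beta\in(0,1]$, and let $\rho$ be given by~\eqref{rhoF}. If $\C$ is $\alpha$-subsmooth and $\Q$ is $\beta$-subsmooth, then $\hd\Sigma'\le D'-1+\rho$. In particular, {\rm(NSFP)} is generically stable if $\rho<1$. If $\rho\le1$, the bound is attained by some such sets. If $\rho>1$, there are such sets for which $(A,b)$ is unstable for all $b$ and all $A$ outside the zero set of a nonzero polynomial.
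\end{theorem}

In the rest of this section, $d=n-1$ if $m\le n$, and $d=n$ if $m>n$. For $\alpha=\beta$ we have $\rho=d\gamma(\alpha)$, so $\rho<1$ means that $\alpha>(d-1)/(d+1)$. For the class of sets considered in~\cite{HXY2}, the answer depends only on the dimensions.

\begin{theorem}\label{regular}
The problem {\rm(NSFP)} is generically stable for all normally regular closed sets $\C\subset\R^n$ and $\Q\subset\R^m$ if and only if $d\le1$, that is, if and only if $n=1$, or $n=2$ and $m\le2$.
\end{theorem}

The last theorem measures what is gained by perturbing $b$. Let $\Sigma_0$ be the set of matrices $A$ such that the solution map $\Psi(\cdot,0)$ of (SFP) fails to be Lipschitz-like at $(A,x)$ for some solution $x\ne0$. The map $(A,x)\mapsto(x,Ax)$ is a submersion where $x\ne0$. So this failure is again equivalent to~\eqref{badF}, with $b=0$.

\begin{theorem}\label{homog}
Let $\alpha\in(0,1]$. If $d(1-\alpha)<1$, then $\Sigma_0$ is a null set for all $\alpha$-subsmooth $\C$ and $\Q$. If $d(1-\alpha)>1$, there are $\alpha$-subsmooth $\C$ and $\Q$ for which $\Sigma_0$ has interior points.
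\end{theorem}

\begin{proof}[\textbf{Proof of Theorem~\ref{mainF}}]
Take $l=m$ in Section~\ref{sec3}, so that $D=D'+m^2$. The map $(A,b,B)\mapsto(BA,B,-Bb)$, defined for invertible $B$, is a diffeomorphism onto the set of data of (NSEP) with $\det B\ne0$. The equation $BAx-By=-Bb$ means that $y=Ax+b$. Moreover, $z$ satisfies~\eqref{badE} for the new data exactly when $B^\T z$ satisfies~\eqref{badF}. Thus the diffeomorphism maps $\Sigma'\times\{B:\det B\ne0\}$ onto $\Sigma\cap\{\det B\ne0\}$.

The upper bound now follows from (H3) and Theorem~\ref{mainE}(a). It is attained for $\rho\le1$, because the lower bound in Theorem~\ref{mainE}(b) was proved over every nonempty open set of matrices. If $\rho>1$, choose an invertible $B_0$ for which the polynomial $A\mapsto\pi(B_0A,B_0)$ is nonzero, and use Theorem~\ref{mainE}(c).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{regular}}]
(\textit{Necessity}) If $d\ge2$, apply Theorem~\ref{mainF} with $\alpha=\beta<1/3$.

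(\textit{Sufficiency}) This is a standard rectifiability argument. Suppose that $\C$ has a nonzero regular normal at $x$. Then there are a vector $e$ from a fixed countable dense subset of the unit sphere and a rational $r>0$ such that $\la e,x'-x\ra\le\frac12\|x'-x\|$ for all $x'\in\C\cap\B(x,r)$. For given $e$ and $r$, the points $x\in\C$ with this property form a closed set. Each of its subsets of diameter less than $r$ is a Lipschitz graph over a subset of $e^\perp$. So the points with a nonzero normal are covered by countably many sets $\xi(E)\subset\C$, where $\xi:\R^{n-1}\to\R^n$ is Lipschitz and $E$ is compact. Almost every $s\in E$ is a density point of $E$ at which $\xi$ is differentiable. At such a point, all regular normals at $\xi(s)$ are orthogonal to the range of $\nabla\xi(s)$. Let $\zeta:\R^{m-1}\to\R^m$ denote the analogous maps for $\Q$.

Fix $A$ of full rank, and let $b$ satisfy~\eqref{badF}. If $A^\T z\ne0$, then $b$ is a value of one of the Lipschitz maps $(s,t)\mapsto\zeta(t)-A\xi(s)$, whose domain has dimension $n+m-2\le m$. This value is taken either on a fixed null set, or at a point where $z$ is orthogonal to the range of the derivative. By the area formula, such values form a null set in $\R^m$. If $A^\T z=0$, then $m>n$, so $n=1$, and the same reasoning applies to $(x,t)\mapsto\zeta(t)-Ax$ on $\R^m$. Since $\Sigma'$ is $\sigma$-compact, Fubini's theorem shows that it is null.
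\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{homog}}]
Let $d(1-\alpha)<1$ and $R\ge1$. It suffices to treat the matrices $A$ of full rank with $\|A\|\le R$ for which~\eqref{badF} holds with $b=0$, $\|z\|=1$, and $1/R\le\|x\|\le R$. Let $0<r\le1/(2R)$, $\theta=r^\alpha$, and $h=r\theta$.

Lemma~\ref{net} assigns to $(Ax,z)$ one of $O(r^{1-m})$ pairs $(y_0,z_0)$. The pair $(x,-A^\T z)$ is captured, in the sense of~\eqref{capture}, by one of $O(r^{-d_1})$ plates $(x_0,T)$ of radius $r$ and dimension $d_1$. Here $d_1=n-1$ if $A^\T z\ne0$, and $d_1=n$ if $A^\T z=0$. The latter case requires $m>n$, so $d_1\le d$. From~\eqref{neteq} and~\eqref{capture} we obtain, in this order,
$$\|P_TA^\T z_0\|\lesssim\theta,\qquad\|Ax_0-y_0\|\lesssim r,\qquad
|\la z_0,Ax_0-y_0\ra|\le|\la A^\T z_0,x-x_0\ra|+|\la z_0,Ax-y_0\ra|\lesssim h.$$
We have $\|x_0\|\ge1/(2R)$. Use $Ax_0/\|x_0\|$ and the restriction of $A$ to $x_0^\perp$ as orthogonal coordinates of $A$. The last two estimates confine the first coordinate to a set of measure $O(r^{m-1}h)$. Since $\dim(T\cap x_0^\perp)\ge d_1-1$, the first estimate confines the second coordinate to a set of measure $O(\theta^{d_1-1})$. The total measure is therefore
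$$\lesssim r^{1-m}r^{-d_1}\cdot r^{m-1}h\cdot\theta^{d_1-1}=r^{1-d_1(1-\alpha)}\le r^{1-d(1-\alpha)},$$
which tends to $0$ with $r$.

Now let $d(1-\alpha)>1$. This is equivalent to $(d-1)\gamma(\alpha)+1/(1+\alpha)>1$. By the last assertion of Lemma~\ref{sums}, there are $\varphi_1,\dots,\varphi_d\in C^{1,\alpha}(\R)$ and $\varepsilon>0$ with
\begin{equation}\label{interval}
[-1,1]\subset\sum_{\nu<d}V(\varphi_\nu,p_\nu;[0,1])+V(\varphi_d,0;[0,1])\qquad\text{whenever }|p_\nu|\le\varepsilon.
\end{equation}
Using a cutoff in $t_d$, choose $F\in C^{1,\alpha}(\R^d)$ such that
$$F(t)=t_d\Big[\sum_{\nu<d}\varphi_\nu(t_\nu/t_d)+\varphi_d(t_d-1)\Big]\qquad\text{for }t_d\ge1/2.$$
In the coordinates $s_\nu=t_\nu/t_d$ for $\nu<d$ and $s_d=t_d-1$, we have
$$F(t)-\la p,t\ra=t_d\Big[\sum_{\nu<d}\big(\varphi_\nu(s_\nu)-p_\nu s_\nu\big)+\varphi_d(s_d)-p_d\Big].$$
By~\eqref{interval}, for every small $p\in\R^d$ the bracket vanishes together with its gradient at a point with $t_d\in[1,2]$. Let $\Gamma\subset\R^{d+1}$ be the graph of $F$. We have shown that every hyperplane through the origin which is close to $\R^d\times\{0\}$ is tangent to $\Gamma$ at a nonzero point.

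If $m\le n$, take $\C=\Gamma$ and $\Q=\{y:y_1=0\}$. When the first row of $A$ is close to $(0,\dots,0,1)$, its kernel is such a hyperplane. Then~\eqref{badF} holds at the point of tangency, with $z=(1,0,\dots,0)$.

If $m>n$, take $\C=\R^n$ and $\Q=\Gamma\times\R^{m-n-1}$. Let $A'$ consist of the first $n+1$ rows of $A$. When $A'$ is close to the map $x\mapsto(x,0)$, its range is tangent to $\Gamma$ at a point $A'x\ne0$. Then~\eqref{badF} holds with $z=(z',0)$, where $z'\ne0$ is orthogonal to that range.
\end{proof}

\section{Illustrative Examples}\label{sec5}

The first example spells out the simplest case of Theorem~\ref{mainF}.

\begin{ex}
Let $\C\subset\R^{d+1}$ be the graph of $F\in C^{1,\alpha}(\R^d)$, and let $m=1$ and $\Q=\{0\}$. A pair $(A,b)$ with $A\ne0$ is unstable exactly when the hyperplane $\{x:Ax+b=0\}$ is tangent to $\C$. Here $\rho=d\gamma(\alpha)$. After removing the scaling of $(A,b)$, Theorem~\ref{mainF} shows that the tangent hyperplanes form a set of dimension at most
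$$d+d\gamma(\alpha)=\frac{2d}{1+\alpha}$$
in the $(d+1)$-dimensional space of all hyperplanes. Now take $F(t)=\sum_\nu f_\nu(t_\nu)$, with the functions from Lemma~\ref{global}. If $\alpha\ge(d-1)/(d+1)$, the bound is attained. If $\alpha<(d-1)/(d+1)$, then \textit{every} affine function on $\R^d$ is tangent to $F$ somewhere.

For $d=2$, the phenomenon discovered by Buczolich~\cite{Buczolich} for $C^1$ functions thus persists in $C^{1,\alpha}$ for all $\alpha<1/3$, and disappears for $\alpha>1/3$. For planes through the origin that touch the surface at another point, Theorem~\ref{homog} gives the threshold $1/2$.
\end{ex}

The second example concerns~\cite[Theorem~1.5]{BBDM}, which reads as follows. Let $1\le j\le n-1$, and let $\phi:\mathbb T^n\to\R^{n-j}$ be a random map of class $C^{1,\alpha}$ such that
\begin{equation}\label{smallball}
\mathbb P\big(\|\nabla\phi(x)-M\|\le r\big)\le Kr^{n(n-j)}\qquad\text{for all }x\in\mathbb T^n,\ M\in\R^{(n-j)\times n},\ r>0.
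\end{equation}
If $\alpha>j/(j+2)$, then, almost surely, $\phi^{-1}(y)$ is a $j$-dimensional $C^1$ submanifold for almost every $y$.

\begin{ex}
Let $1\le j\le n-1$ and $0<\alpha<j/(j+2)$. \textit{There is a random map $\phi\in C^{1,\alpha}(\mathbb T^n;\R^{n-j})$ satisfying~\eqref{smallball} such that, for every realization, all $y$ in a nonempty open set are critical values for which $\phi^{-1}(y)$ is not a topological manifold.}

Put $d=j+1$, so that $d\gamma(\alpha)>1$. Lemma~\ref{sums} provides $F_0(t)=\sum_{\nu\le d}\varphi_\nu(t_\nu)$ and the porous compact set $X=X_1\times\dots\times X_d$. For every small $p\in\R^d$ and every $e\in[-1,1]$, the function $F_0-\la p,\cdot\ra-e$ vanishes together with its gradient at some $\bar t\in X$. Hence
\begin{equation}\label{flat}
|F_0(t)-\la p,t\ra-e|\le K_0\|t-\bar t\|^{1+\alpha},
\end{equation}
where $K_0$ is a H\"older constant of $\nabla F_0$.

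We first modify $F_0$ away from $X$. Take a Whitney decomposition of $\R^d\setminus X$, and let $\B(t_i,r_i)$ be the balls inscribed in its cubes of side at most $1$. These balls are disjoint. By porosity, there is $K_1$ such that each $\bar t\in X$ admits arbitrarily small balls of the family with $\B(t_i,r_i)\subset\B(\bar t,K_1r_i)$. Choose a smooth $\psi$ with compact support in $\B(0,1)$ such that $\psi(0)=1$ and $\psi(t)=-1$ for $\|t\|=1/2$. Fix $K_2>K_0K_1^{1+\alpha}$, and put
$$F(t)=F_0(t)+K_2\sum_ir_i^{1+\alpha}\psi\Big(\frac{t-t_i}{r_i}\Big).$$
The summands have disjoint supports and uniformly $\alpha$-H\"older gradients, and $r_i\to0$. So $F\in C^{1,\alpha}(\R^d)$, and $F$ agrees with $F_0$ to first order on $X$. Consider one of the above small balls near $\bar t$. By~\eqref{flat}, the function $F-\la p,\cdot\ra-e$ is positive at $t_i$ and negative on the sphere $\|t-t_i\|=r_i/2$. It therefore has zeros arbitrarily close to $\bar t$ which are separated from $\bar t$ by spheres containing no zeros. Thus its zero set is not locally connected at the critical point $\bar t$.

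After a rescaling, we may take $\mathbb T^n=\R^n/10\mathbb Z^n$. Write $x=(t,s)\in\R^d\times\R^{n-d}$, and choose $\phi_0\in C^{1,\alpha}(\mathbb T^n;\R^{n-j})$ with $\phi_0(t,s)=(s,F(t))$ on $U=(-2,2)^n$. Let $\iota:\mathbb T^n\to\R^{2n}$ be a smooth immersion which is linear on $U$, for instance a product of closed plane curves that contain straight segments. Define
$$\phi=\phi_0+\Lambda\iota,$$
where the matrix $\Lambda$ is uniformly distributed in a small ball about the origin of $\R^{(n-j)\times2n}$. The linear maps $\Lambda\mapsto\Lambda\nabla\iota(x)$ are surjective, uniformly in $x$, so~\eqref{smallball} holds.

Let $s'$ denote the first $n-d$ components of $\phi$. On $U$, the change of variables $(t,s)\mapsto(t,s')$ is linear and close to the identity. In the new variables,
$$\phi=\big(s',\ F(t)-\la p,t\ra+\la p',s'\ra\big)\qquad\text{near }[0,1]^d\times[-1,1]^{n-d},$$
with small vectors $p$ and $p'$. Consequently, every $y=(s',e+\la p',s'\ra)$ with $s'\in(-1,1)^{n-d}$ and $e\in(-1,1)$ is a critical value whose level set is not locally connected. These points $y$ form a nonempty open set, as claimed.
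\end{ex}

\section{Conclusions}\label{sec6}

The regularity conditions of~\cite{HXY2} decide whether a given solution is stable. We have determined when they hold at all solutions for almost all data. The index~\eqref{rho} gives the optimal bound on the Hausdorff dimension of the unstable data, and it separates generic stability from the possibility of instability almost everywhere. The threshold of the nonhomogeneous split feasibility problem is strictly lower than that of the homogeneous one when $d\ge2$. The same construction shows that the exponent $j/(j+2)$ in the probabilistic Morse--Sard theorem cannot be lowered.

The critical cases, namely $\rho=1$ in Theorems~\ref{mainE} and~\ref{mainF} and $d(1-\alpha)=1$ in Theorem~\ref{homog}, remain open. For $\rho=1$ the unstable data can have full Hausdorff dimension, but we do not know whether they can have positive measure.

\end{document}
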